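\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\def\cR{{\cal R}}
\def\cX{{\cal X}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\Ex{\mathbb{E}}
\def\bS{\bar{S}}
\def\bI{\bar{I}}
\def\bT{\bar{T}}
\def\bQ{\bar{Q}}
\def\bl{\bar{\lambda}}
\def\dl{\delta\lambda}
\def\dr{\delta\rho}
\def\ii{\mathrm{i}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf
Immunity Acquired through Reinfections: a Log-Convexity Criterion
for Global Stability, and Oscillations without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study epidemic models counting reinfections, in which susceptibility and infectivity decrease with the number of past infections.
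The population size is constant and all infections have the same recovery rate.
A unique endemic equilibrium exists when the basic reproduction number exceeds one.
For the SIS model, we prove that it is globally asymptotically stable if the susceptibilities and the infectivities form log-convex sequences, and if either the susceptibility is constant, or at equilibrium at most a quarter of the individuals infected exactly once are still infectious.
The number of immunity levels may be infinite.
With strict inequality in the last condition, the result extends to the SEIRS model with sufficiently short latency and temporary immunity.
We then show that log-convexity cannot be dropped: a susceptibility that falls once, after the third infection, may produce stable periodic epidemics in the SIS model.
\end{abstract}

\section{INTRODUCTION}

Whether an endemic infection settles at a steady level is a question that goes back to Kermack and McKendrick \cite{KM}.
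It is well understood for diseases contracted only once, for which Guo et al.\ \cite{GLS} and Earn \& McCluskey \cite{EM} obtained general global stability theorems.
It is also settled for the SEIRS model, where all the successive infections of a host are alike, by Cheng \& Yang \cite{CY} and Lu \& Lu \cite{LL}.
Many pathogens lie between these two cases: they infect the same host repeatedly, and each episode adds some protection.
The models of rotavirus and respiratory syncytial virus of Pitzer et al.\ \cite{P09,P15} therefore have coefficients that depend on the number of past infections.

Much less is known about the dynamics produced by this mechanism.
Analytical work has concentrated on two levels, which separate the first infection from all the others.
Greenhalgh et al.\ \cite{GDJ} found subcritical endemic states, and Gomes et al.\ \cite{GWM} described a reinfection threshold.
Multiple equilibria are also studied by Fang \& Bliman \cite{FB2}, and by Kaklamanos et al.\ \cite{KPSS}, who observed numerically a Hopf bifurcation when secondary infections are enhanced.
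Models with one class for each number of infections were proposed by Katriel \cite{Kat} and by Fang \& Bliman \cite{FB}.
The latter paper, which is our starting point, proves convergence of an infinite SEIRS system.
Its coefficients do not depend on the count, and the proof uses the fact that the sums over all classes obey the usual SEIRS equations.
This reduction is lost as soon as immunity builds up.
We know of no global stability theorem for the endemic state that allows an arbitrary number of levels of acquired immunity.

We prove here such a theorem, under an assumption of diminishing returns and, when the susceptibility varies, a bound on the endemic force of infection.
The model is described in Section \ref{se2} and its equilibria in Section \ref{se3}.
The stability theorem is stated in Section \ref{se4}, where it is deduced from a dissipation inequality.
This inequality, the main step, is established in Section \ref{se5}.
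Section \ref{se6} shows that without diminishing returns, the mere accumulation of immunity can sustain oscillations.
Their cause differs from the delayed loss of immunity studied by Hethcote et al.\ \cite{HSD}.

The proofs borrow several classical ideas: passivity \cite{Wil}, the Volterra function used in \cite{GLS}, relative entropy on an infinite chain as for the Becker--D\"oring system \cite{BCP}, and convexity with respect to a Poisson intensity, familiar in queueing theory \cite{Rol}.
The stabilizing role of convex memory kernels goes back to Levin \& Nohel \cite{LN}.

\section{A SEIRS MODEL WITH ACQUIRED IMMUNITY}
\label{se2}

As in \cite{FB}, $S_i$ is the proportion of susceptible individuals with $i-1$ past infections, and $E_i,I_i,R_i$ are the proportions of individuals exposed, infectious and temporarily immune for the $i$-th time.
For $i\geq1$,
\begin{subequations}
\label{seirs}
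\begin{align}
\dot S_i&=\omega R_{i-1}-(\kappa_i\lambda+\mu)S_i,\\
\dot E_i&=\kappa_i\lambda S_i-(\sigma+\mu)E_i,\\
\dot I_i&=\sigma E_i-(\gamma+\mu)I_i,\\
\dot R_i&=\gamma I_i-(\omega+\mu)R_i,
\end{align}
\end{subequations}
where $\omega R_0:=\mu$ stands for the births.
The force of infection is
\begin{equation}
\label{loop}
\lambda=\sum_{i\geq1}\beta_iI_i .
\end{equation}
All coefficients are positive.
The {\em susceptibilities} $\kappa_i$ and the {\em infectivities} $\beta_i$ satisfy throughout
\begin{equation}
\label{mon}
1=\kappa_1\geq\kappa_2\geq\cdots,\qquad \beta_1\geq\beta_2\geq\cdots .
\end{equation}
Constant sequences give the model of \cite{FB} with balanced births and deaths and no disease mortality.
Eventually constant sequences give models with finitely many levels.

Without latency and temporary immunity one has the SIS model
\begin{subequations}
\label{sis}
\begin{align}
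\dot S_i&=\gamma I_{i-1}-(\kappa_i\lambda+\mu)S_i,\\
\dot I_i&=\kappa_i\lambda S_i-(\gamma+\mu)I_i,
\end{align}
\end{subequations}
with $\gamma I_0:=\mu$ in the first equation.
We regard it as the case $\sigma=\omega=\infty$, $E_i=R_i=0$ of \eqref{seirs}.
Unless $\lambda$ is said to be prescribed, both systems are closed by \eqref{loop}.

The assumption of {\em diminishing returns} is log-convexity:
\begin{equation}
\label{lc}
\kappa_{i+1}^2\leq\kappa_i\kappa_{i+2},\qquad
\beta_{i+1}^2\leq\beta_i\beta_{i+2},\qquad i\geq1.
\end{equation}

\begin{Rem}
Condition \eqref{lc} says that no infection reduces susceptibility or infectivity by a larger percentage than the previous one did.
It holds for $q^{i-1}$, $c+(1-c)q^{i-1}$ and $\max\{q^{i-1},c\}$ with $c,q\in(0,1)$, and for negative powers of $i$.
\hfill$\square$
\end{Rem}

The state $x$ is the sequence of all the compartments, and $\|\cdot\|$ is the $l^1$ norm.
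Let $\cX$ be the set of nonnegative states of norm $1$.
A state is {\em infected} if $\sum_i(E_i+I_i)>0$.
We put
\[
\Gamma:=\gamma+\mu,\qquad w_i:=\beta_i\kappa_i,\qquad \rho:=\sum_{i\geq1}w_iS_i,
\]
so that $\lambda,\rho\leq\beta_1$ on $\cX$.
We shall use the functions
\[
G(\xi):=\xi-1-\ln\xi,\qquad h(\xi):=\xi\ln\xi-\xi+1,
\]
which are both at least $(\xi-1)^2/(2\max\{1,\xi\})$.

\section{WELL-POSEDNESS AND EQUILIBRIA}
\label{se3}

The vector fields are locally Lipschitz in $l^1$, and preserve nonnegativity and unit mass.
Each initial state in $\cX$ thus generates a unique global solution in $\cX$.
If this state is infected, then $\lambda(t)>0$ for $t>0$.

For prescribed $\lambda\geq0$, either system has the form
\begin{equation}
\label{lin}
\dot x=\mu e_1+(A+\lambda B)x,\qquad \|B\|\leq2,
\end{equation}
where $e_1$ is the disease-free state $S_1=1$.
The operator $A+\lambda B+\mu$ generates a Markov chain, so the homogeneous evolution from time $s$ to time $t$ has norm at most $e^{-\mu(t-s)}$.
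Two solutions $x,x'$ in $\cX$, with forces of infection $\lambda,\lambda'$, therefore satisfy
\begin{multline}
\label{contr}
\|x(t)-x'(t)\|\leq e^{-\mu t}\|x(0)-x'(0)\|\\
+2\int_0^te^{-\mu(t-s)}|\lambda(s)-\lambda'(s)|\,ds.
\end{multline}
In particular $\|x-x'\|\to0$ if $\lambda-\lambda'\in L^2(0,\infty)$.

\begin{Thm}
\label{th1}
Assume \eqref{mon} and let $\cR_0:=\frac{\sigma}{\sigma+\mu}\frac{\beta_1}{\Gamma}$.
\begin{enumerate}
\item If $\cR_0\leq1$, every solution in $\cX$ tends to $e_1$.
\item If $\cR_0>1$, there is exactly one infected equilibrium $x^*$ in $\cX$.
Its force of infection $\lambda^*$ tends to that of the SIS model when $\sigma,\omega\to\infty$.
\hfill$\square$
\end{enumerate}
\end{Thm}

\begin{proof}
One has $\rho\leq\beta_1(1-\sum_iI_i)\leq\beta_1-\lambda$.
When $\cR_0\leq1$, the function $L:=\lambda+\frac{\sigma}{\sigma+\mu}\sum_i\beta_iE_i$ thus satisfies
\[
\dot L=\lambda\Big(\frac{\sigma\rho}{\sigma+\mu}-\Gamma\Big)\leq-\frac{\sigma}{\sigma+\mu}\lambda^2 .
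\]
Hence $\lambda\in L^2(0,\infty)$, and \eqref{contr} gives the first assertion.

For a prescribed constant $\bl>0$, the unique equilibrium of \eqref{lin} has
\[
\bS_i=\frac{\mu\chi^{i-1}}{\kappa_i\bl+\mu}\prod_{j<i}\frac{\kappa_j\bl}{\kappa_j\bl+\mu},\quad
\chi:=\frac{\sigma}{\sigma+\mu}\frac{\gamma}{\Gamma}\frac{\omega}{\omega+\mu}.
\]
Let $n(\cdot)$ be the pure birth process with rates $\kappa_i$, started at $1$.
The value of $\rho$ at this equilibrium is
\begin{equation}
\label{rho}
\bar\rho=\int_0^\infty e^{-\xi}g(\bl\xi/\mu)\,d\xi,\quad g(\xi):=\Ex\big[w_{n(\xi)}\chi^{n(\xi)-1}\big].
\end{equation}
As $\chi<1$, it decreases strictly and continuously from $\beta_1$ to $0$ as $\bl$ increases.
It is also continuous in $\chi$.
Since \eqref{loop} amounts to $\bar\rho=\Gamma(1+\mu/\sigma)$, the second assertion follows.
\end{proof}

\section{ASYMPTOTIC BEHAVIOR}
\label{se4}

We call $x^*$ {\em globally asymptotically stable} if it is Lyapunov stable in $\cX$ and attracts, in $l^1$, every infected state of $\cX$.
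Our main result is the following.

\begin{Thm}
\label{th2}
Assume \eqref{mon}, \eqref{lc} and $\beta_1>\gamma+\mu$.
Assume also one of the two conditions:
\begin{itemize}
\item[(a)] the endemic force of infection of the SIS model satisfies $\kappa_2\lambda^*+\mu\leq\gamma/3$;
\item[(b)] $\kappa_i=1$ for all $i$.
\end{itemize}
Then the endemic equilibrium of the SIS model \eqref{sis} is globally asymptotically stable.

If (a) holds strictly or (b) holds, there is $\varepsilon_0>0$ such that the same is true of the SEIRS model \eqref{seirs} whenever $\sigma^{-1}+\omega^{-1}\leq\varepsilon_0$.
\hfill$\square$
\end{Thm}

\begin{Rem}
Condition (a) is equivalent to $I_1^*\leq\frac14(I_1^*+S_2^*)$: at most a quarter of the individuals infected exactly once are still infectious.
For an infection lasting one week, it asks that a host then remains susceptible for at least three weeks on average.
It concerns only the equilibrium, and does not restrict the size of transient outbreaks.
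\hfill$\square$
\end{Rem}

\begin{Rem}
Below the reinfection threshold, that is when $\lim_iw_i<\gamma$, condition (a) holds for all small $\mu$, however large $\beta_1/\gamma$ is.
Indeed $g(\xi)\leq\Ex\,w_{n(\xi)}$ in \eqref{rho}, so $\bar\rho\geq\gamma$ forces $\lambda^*=O(\mu)$.
\hfill$\square$
\end{Rem}

In the SIS model $\dot\lambda=\lambda(\rho-\rho^*)$, so the derivative of $\lambda^*G(\lambda/\lambda^*)$ is $(\lambda-\lambda^*)(\rho-\rho^*)$.
The next result, proved in Section \ref{se5}, controls the integral of this product for an {\em arbitrary} force of infection.

\begin{Thm}
\label{th3}
Assume \eqref{mon} and \eqref{lc}, and let $\bl>0$.
Suppose that $\kappa_2\bl+\mu\leq\gamma/3$, or that $\kappa_i=1$ for all $i$.
Let $\bar x$ be the equilibrium of \eqref{sis} for the prescribed constant $\bl$.
There is $c>0$, locally uniform in $\bl$, such that for every prescribed continuous $\lambda\geq0$, the solution of \eqref{sis} starting from $\bar x$ satisfies
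\begin{equation}
\label{pass}
\int_0^t(\lambda-\bl)(\rho-\bar\rho)\leq-c\Big(y(t)^2+\int_0^ty^2\Big),\quad t\geq0,
\end{equation}
where $y:=S_1-\bS_1$.
\hfill$\square$
\end{Thm}

\smallskip
\noindent{\em Proof of Theorem \ref{th2}.}
Let $\varepsilon:=\sigma^{-1}+\omega^{-1}\leq1$, with $\varepsilon=0$ for the SIS model.
By Theorem \ref{th1}, for small $\varepsilon$ the equilibrium $x^*$ exists and Theorem \ref{th3} applies to $\bl:=\lambda^*$, with $c$ independent of $\varepsilon$.
The prefix $\delta$ denotes here the deviation from the value at $x^*$.

Put $v:=\sigma\sum_i\beta_iE_i/\lambda$, or $v:=\rho$ if $\varepsilon=0$.
Then $v^*=\Gamma<\beta_1$ and $\dot\lambda=\lambda\,\delta v$.
For $\varepsilon>0$ one finds $\dot v=\sigma\rho-(\sigma+\mu)v-v(v-\Gamma)$, that is
\begin{equation}
\label{v}
\dot v=\sigma\,\dr-(\sigma+\mu+v)\,\delta v .
\end{equation}
The region $v\leq2\beta_1$ is positively invariant, is reached in finite time, and contains a neighborhood of $x^*$.
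We may thus assume $\lambda(0)>0$ and $v\leq2\beta_1$.

Fix $t$, write $|\cdot|_2$ for the norm of $L^2(0,t)$, and put
\[
D:=|\dl|_2,\qquad d:=\|\delta x(0)\|+|\delta v(0)| .
\]
The constants $C$ do not depend on $t$, $\varepsilon$ or the solution.

\noindent$\bullet$ {\bf First estimates.}
By \eqref{contr} and \eqref{v}, the $L^2$ and $L^\infty$ norms on $(0,t)$ of $\delta x$, $\dl$, $\dr$, $\delta v$ and $\dot\lambda$ are at most $C(D+d)$.
For $\varepsilon>0$, multiply \eqref{v} by $\dl$ and integrate by parts:
\begin{multline*}
\sigma\int_0^t\dl\,(\delta v-\dr)=-\big[\dl\,\delta v\big]_0^t\\
+\int_0^t\big(\lambda\,\delta v^2-(\mu+v)\,\dl\,\delta v\big).
\end{multline*}
In all cases, therefore,
\begin{equation}
\label{e1}
\int_0^t\dl\,\delta v\leq\int_0^t\dl\,\dr+C\varepsilon(D+d)^2 .
\end{equation}

\noindent$\bullet$ {\bf Comparison with a driven SIS system.}
Let $\hat x$ be the solution of Theorem \ref{th3} for the present function $\lambda$, with outputs $\hat\rho$ and $y$.
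The sequence $\tilde x$ with components $\tilde S_i:=S_i+R_{i-1}$, $\tilde I_i:=E_i+I_i$ solves the same equations as $\hat x$, up to an additive term $f$ with components
\[
\kappa_i\lambda R_{i-1}-\gamma E_{i-1},\qquad \gamma E_i-\kappa_i\lambda R_{i-1}.
\]
Here compartments of index $0$ are omitted.
The equations of $E$ and $R$ have decay rates at least $\sigma$ and $\omega$, so
\[
\|E^*\|+\|R^*\|\leq C\varepsilon,\quad |\delta E|_2+|\delta R|_2\leq C(\varepsilon D+d).
\]
Hence $|\delta f|_2\leq C(\varepsilon D+d)$ and $\|\tilde x^*-\bar x\|\leq\|f^*\|/\mu\leq C\varepsilon$.
With $A,B$ the operators of the SIS model, the difference $e:=\delta\tilde x-(\hat x-\bar x)$ satisfies $\|e(0)\|\leq d$ and
\[
\dot e=(A+\lambda B)e+\dl\,B(\tilde x^*-\bar x)+\delta f .
\]
Thus $|e|_2\leq C(\varepsilon D+d)$, and consequently
\begin{equation}
\label{e2}
|\dr-(\hat\rho-\bar\rho)|_2\leq C(\varepsilon D+d).
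\end{equation}

\noindent$\bullet$ {\bf Conclusion.}
The derivative of $\lambda^*G(\lambda/\lambda^*)$ is $\dl\,\delta v$.
Let $G_0:=G(\lambda(0)/\lambda^*)$.
From \eqref{pass}, \eqref{e1}, \eqref{e2} and $\lambda\leq\beta_1$,
\begin{multline*}
M:=\dl(t)^2+y(t)^2+|y|_2^2\\
\leq C\big(G_0+\varepsilon(D+d)^2+dD\big).
\end{multline*}
On the other hand $y(0)=0$ and
\begin{equation}
\label{y}
\dot y=-(\mu+\lambda)y-\bS_1(\lambda-\bl).
\end{equation}
Multiplying by $\dl$ and integrating gives
\begin{align*}
\bS_1D^2&=-y(t)\,\dl(t)+\int_0^ty\big(\dot\lambda-(\mu+\lambda)\,\dl\big)\\
&\leq M+C\sqrt M(D+d),
\end{align*}
whence $D^2\leq C(M+d^2)$.
For $\varepsilon$ small the two bounds yield $D^2\leq C(G_0+d^2)$, uniformly in $t$.
Thus $\dl\in L^2(0,\infty)$, with a norm that tends to $0$ when $x(0)\to x^*$.
Attractivity and stability now follow from \eqref{contr}.
\hfill$\blacksquare$

\section{THE DISSIPATION INEQUALITY}
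\label{se5}

We now prove Theorem \ref{th3}.
In this section $\lambda$ is prescribed, $x(0)=\bar x$, and $\delta$ denotes the deviation from the values at $\bar x$, $\bl$.
Let
\begin{gather*}
Q_1:=S_1,\qquad Q_i:=I_{i-1}+S_i\quad(i\geq2),\\
T_i:=\sum_{j>i}Q_j,\qquad a_i:=\kappa_i\bl,\qquad \nu:=\mu/\Gamma .
\end{gather*}
Thus $T_i$ is the proportion infected at least $i$ times, $T_0=1$, and $\dot T_i=\kappa_i\lambda S_i-\mu T_i$ for $i\geq1$.
At equilibrium $(a_1+\mu)\bS_1=\mu$ and, for $i\geq1$,
\begin{equation}
\label{eq}
a_i\bS_i=\Gamma\bI_i=\mu\bT_i,\qquad (a_{i+1}+\mu)\bS_{i+1}=\gamma\bI_i .
\end{equation}
From now on, terms containing $\bI_0$ or $\delta I_0$ are zero.

The ratios $s_i:=S_i/\bS_i$, $u_i:=I_i/\bI_i$, $z_i:=T_i/\bT_i$ satisfy, with $l:=\lambda/\bl$ and $u_0=z_0=1$,
\begin{gather*}
\dot s_i=(a_i+\mu)u_{i-1}-(a_il+\mu)s_i,\\
\dot u_i=\Gamma(ls_i-u_i),\qquad \dot z_i=\mu(ls_i-z_i).
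\end{gather*}
This is a positive linear system in $l^\infty$, with initial values $1$.
On bounded time intervals the ratios are therefore bounded above and away from $0$, uniformly in $i$.
As $\bT_{i+1}\leq(\gamma/\Gamma)\bT_i$ for $i\geq1$, the series below converge absolutely and may be differentiated termwise.

\subsection{The case $\kappa_2\bl+\mu\leq\gamma/3$}

Define
\[
\theta_i:=\frac{\bI_{i-1}}{\bQ_i},\quad m_i:=\theta_iz_{i-1}+(1-\theta_i)z_i,\quad \alpha_i:=\frac{a_i}{a_i+\Gamma}.
\]
Then $\theta_1=0$, and the assumption gives
\begin{equation}
\label{quarter}
\alpha_i\leq\theta_i=\frac{a_i+\mu}{a_i+\mu+\gamma}\leq\frac14,\qquad i\geq2 .
\end{equation}
Introduce the non-increasing weights
\[
W_i:=\frac{\Gamma w_i}{a_i+\Gamma}=\frac{\Gamma}{\bl}\beta_i\alpha_i,\qquad \Delta_i:=W_i-W_{i+1},
\]
for which $w_i\bS_i=W_i(\bS_i+\bI_i)$, and the numbers
\[
\eta_i:=\frac{\alpha_i\Delta_i}{W_i},\quad p_i:=\frac{\eta_i}{\nu(1-\eta_i)},\quad q_i:=p_i-p_{i+1}.
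\]
Here $0\leq\eta_i<1$.
By \eqref{eq}, the definition of $p_i$ is equivalent to
\begin{equation}
\label{p}
\Delta_i\bT_i=p_i\big(W_i\bS_i+W_{i+1}\bI_i\big).
\end{equation}

The storage function combines an entropy of the compartments with Volterra functions of the cumulated classes:
\begin{multline}
\label{V}
V:=\frac1\Gamma\sum_{i\geq1}\big[W_i\bS_ih(s_i)+W_{i+1}\bI_ih(u_i)\big]\\
+\frac1\mu\sum_{i\geq1}\big[p_iW_i\bQ_iG(m_i)+q_iW_{i+1}\bI_iG(z_i)\big].
\end{multline}
Its derivative is of the form $\dot V=l\cA+\cB$, where $\cA$ and $\cB$ depend only on the state.
We establish four lemmas.

\begin{Lem}
\label{le1}
The sequence $(p_i)$ is non-increasing.
\hfill$\square$
\end{Lem}

\begin{Lem}
\label{le2}
$\cB\leq\dr-\nu W_1G(s_1)$.
\hfill$\square$
\end{Lem}

\begin{Lem}
\label{le3}
The number $Y_i:=\int_{z_i}^{z_{i-1}}(\xi^{p_i}-m_i^{p_i})\,d\xi$ is nonnegative.
If $r:=z_{i-1}-z_i>0$, then moreover
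$Y_i\geq\frac38\,p_im_i^{p_i}\,r^2/(4z_i+r)$.
\hfill$\square$
\end{Lem}

\begin{Lem}
\label{le4}
$\cA\leq-\dr$.
\hfill$\square$
\end{Lem}

Lemmas \ref{le2} and \ref{le4} give
\[
\dot V\leq-(l-1)\,\dr-\nu W_1G(s_1).
\]
Furthermore $V(0)=0$, and $V\geq W_1\bS_1h(s_1)/\Gamma$ by Lemma \ref{le1}.
As $s_1\leq1/\bS_1$, both $G(s_1)$ and $h(s_1)$ are at least $y^2/(2\bS_1)$.
Integration then yields \eqref{pass}.

\smallskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le1}.}
One has
\[
\eta_i=(\alpha_i-\alpha_{i+1})+\Big(1-\frac{\beta_{i+1}}{\beta_i}\Big)\alpha_{i+1}.
\]
The last term is non-increasing by \eqref{mon} and \eqref{lc}.
Put $\xi:=a_{i+1}/\Gamma\leq1$ and $k:=a_{i+1}/a_{i+2}\geq1$.
By \eqref{lc}, $a_i/\Gamma\geq k\xi$, so
\begin{align*}
\alpha_i-2\alpha_{i+1}+\alpha_{i+2}
&\geq\frac{k\xi}{1+k\xi}-\frac{2\xi}{1+\xi}+\frac{\xi}{k+\xi}\\
&=\frac{\xi(1-\xi)(k-1)^2}{(1+\xi)(1+k\xi)(k+\xi)}\geq0 .
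\end{align*}
Thus $(\eta_i)$ is non-increasing, and so is $(p_i)$.

\smallskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le2}.}
Since $\bQ_im_i=\bI_{i-1}z_{i-1}+\bS_iz_i$, identity \eqref{p} and a summation by parts give
\begin{multline}
\label{abel}
\sum_i\big[p_iW_i\bQ_i(m_i-1)+q_iW_{i+1}\bI_i(z_i-1)\big]\\
=\sum_i\Delta_i\,\delta T_i=-\sum_iW_i\,\delta Q_i .
\end{multline}
The second line of \eqref{V} therefore contributes $\sum_iW_i\,\delta Q_i$ to $\cB$.
In the contribution of the first line, the coefficient of $W_i/\Gamma$ for $i\geq2$ is
\[
\gamma\bI_{i-1}u_{i-1}\ln\frac{s_i}{u_{i-1}}-\mu\bS_is_i\ln s_i-\mu\bI_{i-1}u_{i-1}\ln u_{i-1}.
\]
Apply to each term the inequality
\begin{equation}
\label{log}
\xi\ln(\xi'/\xi)\leq\xi'-\xi .
\end{equation}
By \eqref{eq}, the coefficient is at most $a_i\,\delta S_i-\Gamma\,\delta I_{i-1}$.
For $i=1$ the coefficient is
$\mu\ln s_1-\mu\bS_1s_1\ln s_1\leq a_1\,\delta S_1-\mu G(s_1)$.
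Summing and using $W_i(1+a_i/\Gamma)=w_i$ proves the lemma.

\smallskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le3}.}
We drop the index $i$, and let $r=z_{i-1}-z$ have either sign.

If $r>0$, then $m\leq z+r/4$ by \eqref{quarter}.
The inequality $\xi^p-m^p\geq pm^p\ln(\xi/m)$ gives
\begin{gather*}
Y\geq pm^pr\,\Lambda\Big(\frac{4r}{4z+r}\Big),\\
\Lambda(k):=\int_0^1\ln\big(1+(\tau-\tfrac14)k\big)\,d\tau .
\end{gather*}
The function $\Lambda$ is concave on $[0,4]$, with $\Lambda(0)=0$ and $\Lambda(4)=\ln4-1>3/8$.
Hence $\Lambda(k)\geq3k/32$, which is the stated bound.

If $r<0$, put $k:=p|r|/m$.
From $T_i\leq T_{i-1}$ one gets $|r|\leq z_{i-1}\bQ/\bT\leq m\bQ/\bT$.
Also $p\bS\leq\bT$ by \eqref{p}, and $\bQ\leq4\bS/3$.
Thus $k\leq4/3$.
For $\xi=z-\tau|r|$ one has $(\xi/m)^p\leq e^{(\theta-\tau)k}$, so the mean of $(\xi/m)^p$ on $[z_{i-1},z]$ is at most
\[
e^{-k/4}\,\frac{\sinh(k/2)}{k/2}\leq e^{-k/4+k^2/24}\leq1 .
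\]
This means that $Y\geq0$.

\smallskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le4}: reduction to one class.}
Differentiation of \eqref{V} gives
\begin{align*}
\cA=\sum_i\Big\{&\bI_is_i\Big[W_{i+1}\ln\frac{u_i}{s_i}-\Delta_i\ln s_i\Big]\\
&+p_iW_i(\bI_{i-1}s_{i-1}+\bS_is_i)\Big(1-\frac1{m_i}\Big)\\
&+q_iW_{i+1}\bI_is_i\Big(1-\frac1{z_i}\Big)\Big\}.
\end{align*}
We bound $1-1/m_i$ by $\ln m_i$, and use two instances of \eqref{log}:
\begin{gather*}
s_i\Big[\ln\frac{u_i}{s_i}+p_{i+1}\ln m_{i+1}\Big]\leq u_im_{i+1}^{p_{i+1}}-s_i,\\
p_i\ln m_i\leq m_i^{p_i}-1 .
\end{gather*}
Adding $\dr=\sum_iW_i(\bS_i+\bI_i)(s_i-1)$, we obtain
\begin{multline*}
\cA+\dr\leq\sum_iW_i\big[Q_i(m_i^{p_i}-1)+\delta Q_i\big]\\
+\sum_i\bI_i\Big[q_iW_{i+1}s_i\Big(1-\frac1{z_i}\Big)-\Delta_ih(s_i)\Big].
\end{multline*}
By \eqref{abel}, this may be written
\begin{equation}
\label{A1}
\cA+\dr\leq\sum_i\Big\{W_iU_i+\bI_i\big[q_iW_{i+1}\psi_i-\Delta_ih(s_i)\big]\Big\},
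\end{equation}
where
\begin{align*}
U_i&:=Q_i(m_i^{p_i}-1)-p_i\bQ_i(m_i-1),\\
\psi_i&:=(s_i-z_i)(1-1/z_i).
\end{align*}

For $p\geq0$ consider the nonnegative convex functions
\[
\phi_p(z):=\int_1^z(\xi^p-1)\,d\xi,\qquad \Phi_p:=(1+\nu p)\phi_p .
\]
Let $N_i:=\bT_i+\bS_i=\bT_{i-1}-\bI_{i-1}$.
Then
\[
Q_i=\bT_{i-1}z_{i-1}-\bT_iz_i=\bQ_im_i+N_i(z_{i-1}-z_i).
\]
Writing $p=p_i$, and using convexity of $\phi_p$ at $m_i$,
\begin{align*}
U_i&=(p+1)\bQ_i\phi_p(m_i)+N_i\big[\phi_p(z_{i-1})-\phi_p(z_i)-Y_i\big]\\
&\leq(\bT_{i-1}+p\bI_{i-1})\phi_p(z_{i-1})\\
&\qquad-(\bT_i-p\bS_i)\phi_p(z_i)-N_iY_i .
\end{align*}
The first term of this bound equals $\bT_{i-1}\Phi_{p_i}(z_{i-1})$, and vanishes for $i=1$.
For the second, \eqref{p} gives
$W_i(\bT_i-p_i\bS_i)=W_{i+1}\bT_i(1+\nu p_i)$.
Insert these bounds in \eqref{A1} and shift the index in the first terms.
Since $\bI_i=\nu\bT_i$, $W_iN_i\geq W_{i+1}\bT_i$ and $Y_i\geq0$, we get
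\begin{multline*}
\cA+\dr\leq\sum_i\bT_i\Big\{W_{i+1}\int_{p_{i+1}}^{p_i}\big[\nu\psi_i-\partial_p\Phi_p(z_i)\big]dp\\
-\nu\Delta_ih(s_i)-W_{i+1}Y_i\Big\}.
\end{multline*}
Last, \eqref{p} implies $\Delta_i\geq\nu p_iW_{i+1}/\alpha_i$.
Let $Z_i$ be the supremum over $p\geq0$ of the positive part of $\nu\psi_i-\partial_p\Phi_p(z_i)$.
As $0\leq q_i\leq p_i$, it suffices to prove for each $i$ that
\begin{equation}
\label{node}
p_iZ_i\leq p_i\,\frac{\nu^2}{\alpha_i}\,h(s_i)+Y_i .
\end{equation}

\smallskip
\noindent$\bullet$ {\bf Proof of Lemma \ref{le4}: inequality \eqref{node}.}
We drop the index on $s,z,\psi,Z$.
One has
\[
\partial_p\Phi_p(z)\geq\nu\phi_p(z)+\int_1^z\xi^p\ln\xi\,d\xi\geq0 .
\]
Hence $Z=0$ unless $s<z<1$ or $1<z<s$.

Suppose $s<z<1$, and put $b:=\int_z^1\xi^p\,d\xi$.
Then $1-z=\phi_p(z)+b$, so
\[
\psi\leq(1-s)(1-z)\leq\phi_p(z)+(1-s)b .
\]
As $|\ln\xi|\geq\int_\xi^1\tau^p\,d\tau$ on $(0,1)$, also $\int_1^z\xi^p\ln\xi\,d\xi\geq b^2/2$.
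Therefore
\[
\nu\psi-\partial_p\Phi_p\leq\nu(1-s)b-\frac{b^2}2\leq\frac{\nu^2(1-s)^2}2\leq\nu^2h(s),
\]
and \eqref{node} holds.

Suppose $1<z<s$.
Then $i\geq2$, because $\bS_1s_1+\bT_1z_1=1=\bS_1+\bT_1$.
Here $\partial_p\Phi_p(z)\geq h(z)$.
With $k:=\nu(s-z)$ and $\tau:=1-1/z$,
\[
\nu\psi-h(z)=(k+z)\tau+z\ln(1-\tau).
\]
Maximize the right-hand side over $\tau\in(0,1)$, with $k,z$ fixed.
Since $\ln(1+\xi)\geq2\xi/(2+\xi)$ for $\xi\geq0$,
\begin{equation}
\label{Z}
Z\leq k-z\ln\Big(1+\frac kz\Big)\leq\frac{k^2}{2z+k}.
\end{equation}
If $s\leq4z$, then
\[
h(s)\geq\int_z^s\ln\frac\xi z\,d\xi\geq\frac{(s-z)^2}{2s}\geq\frac{(s-z)^2}{8z}.
\]
Thus $Z\leq4\nu^2h(s)$, and \eqref{node} follows from \eqref{quarter}.

If $s>4z$, we use $Y_i$ instead.
The number $r=z_{i-1}-z$ satisfies
\[
\bT_{i-1}r=Q_i-\bQ_iz\geq\bS_i\big(s-\tfrac43z\big),
\]
and $\bS_i/\bT_{i-1}=\nu\gamma/(a_i+\mu)\geq3\nu$.
Hence $r\geq\nu(3s-4z)\geq8k/3$, and $m_i\geq z>1$.
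By Lemma \ref{le3} and \eqref{Z},
\[
Y_i\geq\frac38\,p_i\,\frac{(8k/3)^2}{4z+8k/3}=\frac{p_ik^2}{\frac32z+k}\geq p_iZ .
\]
This completes the proof of Lemma \ref{le4}, and of Theorem \ref{th3} in the first case.

\subsection{The case of constant susceptibility}

Let now $\kappa_i=1$ for all $i$, with no restriction on $\bl$.
If $\beta_1=\beta_2$, then $(\beta_i)$ is constant by \eqref{mon} and \eqref{lc}, and all the $p_i$ and $\Delta_i$ vanish.
The right-hand side of \eqref{A1} is then zero.
Neither \eqref{A1} nor Lemma \ref{le2} used \eqref{quarter}, so \eqref{pass} follows as before.
We thus assume $\beta_1>\beta_2$.

\begin{Lem}
\label{le5}
For $\tau\in[0,1]$, solve \eqref{sis} from $\bar x$ with the prescribed force $\bl+\tau\,\dl$.
At any fixed time, $\rho$ is a convex function of $\tau$, and $\sum_{i\geq1}b_iT_i$ is a concave function of $\tau$ for every non-increasing sequence $b_i\geq0$.
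\hfill$\square$
\end{Lem}

\begin{proof}
The solution is the law of a host subject to three independent Poisson clocks.
Exposures infect it if it is susceptible.
Recovery marks, at rate $\gamma$, cure it if it is infectious.
Deaths, at rate $\mu$, replace it by a newborn.

Condition on the initial state and on the last two clocks.
Cut the time elapsed since the last death, or since $0$ if there is none, at the recovery marks.
Discard the first interval if the host is infectious at its beginning.
Each remaining interval produces one infection if it contains an exposure, and none otherwise.
The number of infections of the host is therefore $n=n_0+\sum_j\xi_j$, where the $\xi_j\in\{0,1\}$ are independent and
$\mathbb P(\xi_j=0)=e^{-c_j-\tau k_j}$ for some constants $c_j,k_j$.

Let $H:=\sum_jk_j(1-\xi_j)$ and $\nabla f(n):=f(n+1)-f(n)$.
Switching $\xi_j$ from $0$ to $1$ changes $(n,H)$ into $(n+1,H-k_j)$.
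Hence
\begin{align*}
\partial_\tau\Ex f(n)&=\Ex[H\,\nabla f(n)],\\
\partial_\tau^2\Ex f(n)&=\Ex[H^2\,\nabla^2f(n)]\\
&\qquad-\sum_jk_j^2\,\Ex[(1-\xi_j)\nabla f(n+1)].
\end{align*}
Thus $\Ex f(n)$ is convex in $\tau$ if $f$ is non-increasing and convex.
The choice $f(n)=-(b_1+\dots+b_n)$ gives the second assertion, after removing the conditioning.

If $f$ is positive, non-increasing and log-convex, then $(\nabla f)^2\leq f\,\nabla^2f$.
By the Cauchy--Schwarz inequality, $\Ex f(n)$ is then log-convex in $\tau$.
Now the conditional value of $\rho$ is zero if no interval remains.
Otherwise it equals $e^{-c_j-\tau k_j}\,\Ex\beta_{n'+1}$, where $j$ is the last interval and $n':=n-\xi_j$.
This is log-convex by \eqref{lc}, hence convex.
Averaging gives the first assertion.
\end{proof}

For a quantity $F$ depending on $\tau$, let
$F^\sharp:=F|_{\tau=1}-F|_{\tau=0}-\partial_\tau F|_{\tau=0}$.
The sum $\Theta:=\sum_{i\geq1}\beta_iT_i$ satisfies $\dot\Theta=(\bl+\tau\,\dl)\rho-\mu\Theta$, and so
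\[
\int_0^t\dl\,\dr=\Theta^\sharp(t)+\mu\int_0^t\Theta^\sharp-\bl\int_0^t\rho^\sharp .
\]
In the same way, as $S_1=1-T_1$,
\[
\int_0^t\dl\;y=T_1^\sharp(t)+(\mu+\bl)\int_0^tT_1^\sharp .
\]
Lemma \ref{le5} gives $\rho^\sharp\geq0$ and $T_1^\sharp\leq0$.
Applied to the sequence $(\beta_2,\beta_2,\beta_3,\dots)$, it also gives $\Theta^\sharp\leq(\beta_1-\beta_2)T_1^\sharp$.
Since $\bS_1=\mu/(\mu+\bl)\leq1$, we conclude with \eqref{y} that
\begin{align*}
\int_0^t\dl\,\dr&\leq(\beta_1-\beta_2)\,\bS_1\int_0^t\dl\;y\\
&=-(\beta_1-\beta_2)\Big(\frac{y(t)^2}2+\int_0^t(\mu+\lambda)y^2\Big).
\end{align*}
Theorem \ref{th3} is proved.
\hfill$\blacksquare$

\section{SUSTAINED OSCILLATIONS}
\label{se6}

Monotonicity alone makes the endemic equilibrium unique.
We now show that it does not ensure convergence.

\begin{Thm}
\label{th4}
There exist $\beta,\gamma,\mu>0$ and $\kappa\in(0,1)$ such that the SIS model with
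\[
\beta_i=\beta,\qquad (\kappa_i)_{i\geq1}=(1,1,1,\kappa,\kappa,\dots)
\]
satisfies \eqref{mon}, $\cR_0>1$ and condition (a), and has a periodic orbit, with nonconstant positive $\lambda$, that attracts a neighborhood of itself in $\cX$.
\hfill$\square$
\end{Thm}

\begin{proof}
Given $K>0$ and $\gamma>3K$, choose
\[
\beta:=\frac K\mu+\Gamma-3K,\qquad \kappa:=\frac{\Gamma-3K}{\beta}.
\]
The variables $X_i:=S_i/\mu$ $(i\leq3)$, $J_i:=\gamma I_i/\mu$ $(i\leq2)$ and $\lambda$ obey the closed system
\begin{subequations}
\label{six}
\begin{align}
\dot X_i&=J_{i-1}-(\lambda+\mu)X_i,\qquad J_0:=1,\\
\dot J_i&=\gamma(\lambda X_i-J_i)-\mu J_i,\\
\dot\lambda&=\lambda\big(K(X_1+X_2+X_3-3)-\kappa\lambda\big).
\end{align}
\end{subequations}
For fixed $K,\gamma$, this system extends smoothly to $\mu=0$, where $\kappa=0$.

\noindent$\bullet$ {\bf A limit system.}
Take $\mu=0$ and $\gamma\to\infty$, so that $J_i=\lambda X_i$.
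In the time variable $\int\lambda\,dt$ the reduced system is
\begin{gather*}
X_1'=\lambda^{-1}-X_1,\quad X_2'=X_1-X_2,\quad X_3'=X_2-X_3,\\
\lambda'=K(X_1+X_2+X_3-3).
\end{gather*}
At the equilibrium $(1,1,1,1)$ its characteristic polynomial is
\[
P(\zeta)=\zeta(\zeta+1)^3+K(\zeta^2+3\zeta+3).
\]
For $K=8/3$ one has $P=(\zeta^2+3)(\zeta^2+3\zeta+8/3)$, with roots $\pm\ii\sqrt3$ and two stable roots.

With $\xi:=\lambda-1$, the only nonlinear term is $\xi^2-\xi^3+O(\xi^4)$, in the first equation.
The transfer function of the linearization, from an input in that equation to $\xi$, is $F(\zeta)=K(\zeta^2+3\zeta+3)/P(\zeta)$.
For $K=8/3$, its residue at $\ii\sqrt3$ is $\varrho=-\frac3{61}(1+9\ii\sqrt3)$, and
\[
F(0)=1,\qquad F(2\ii\sqrt3)=\frac{-384+4\ii\sqrt3}{1317}.
\]
The critical root moves with velocity $d\zeta/dK=-\varrho/K$, whose real part is positive.

Normalize the critical eigenvector by $\xi=1$.
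The projection formula for the first Lyapunov coefficient \cite[Sec.~5.4]{Kuz} then reads
\begin{align*}
\sqrt3\,l_1&=\mathrm{Re}\,\big[\varrho\big(-3+4F(0)+2F(2\ii\sqrt3)\big)\big]\\
&=-\frac{3\,\mathrm{Re}\,[(1+9\ii\sqrt3)(549+8\ii\sqrt3)]}{61\cdot1317}=-\frac{999}{80337}.
\end{align*}
The Hopf bifurcation is thus supercritical.
Fix $K$ slightly larger than $8/3$, so that the reduced system has a hyperbolic attracting cycle near $(1,1,1,1)$.
The function $\lambda$ is not constant on it, as otherwise the $X_i$ would converge.

\noindent$\bullet$ {\bf Back to the SIS model.}
For $\mu=0$, the manifold $J_i=\lambda X_i$ is normally attracting for the fast equations in \eqref{six}.
By Fenichel's theorem \cite{Fen}, for large $\gamma$ a compact part of it persists as an attracting slow manifold, with a vector field $C^1$-close to the reduced one.
System \eqref{six} then has a hyperbolic attracting cycle, on which $K(J_1+J_2)<\gamma\lambda$.
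Fix such a $\gamma>3K$.
The cycle persists for small $\mu>0$.

As $\beta\mu\to K$ when $\mu\to0$, the points of the cycle satisfy, for small $\mu$,
\[
I_1+I_2<\lambda/\beta,\qquad S_1+S_2+S_3+\lambda/\beta<1 .
\]
They are therefore images of states of $\cX$.
The solution issued from such a state has a periodic force of infection.
By \eqref{contr}, the period map of \eqref{lin} for this force is a contraction of $\cX$.
The solution thus converges to a periodic one, which satisfies \eqref{loop} by continuity.

All states near this orbit have their images in the basin of the cycle, and these images converge to the cycle with asymptotic phase.
By \eqref{contr} again, the states converge to the periodic orbit in $l^1$.

Finally $\cR_0=\beta/\Gamma>1$ for small $\mu$.
At the endemic equilibrium $X_i\leq1/\lambda^*$ and $X_1+X_2+X_3\geq3$, so $\lambda^*\leq1$.
Since $\gamma>8$, condition (a) holds for small $\mu$.
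\end{proof}

\begin{Rem}
In this example, \eqref{lc} fails at a single place: $\kappa_3^2>\kappa_2\kappa_4$.
There is no latency, no temporary immunity and no seasonal forcing, and acquired protection is never lost.
\hfill$\square$
\end{Rem}

\section{CONCLUSIONS}

When immunity accumulates over reinfections, the way in which it does so affects the long-term dynamics.
With log-convex decrease of susceptibility and infectivity and $\cR_0>1$, the SIS model converges to its endemic equilibrium from every infected state, under condition (a) or with constant susceptibility.
So does the SEIRS model with short latent and immune periods, (a) being then taken strict.
With monotone decrease only, stable cycles may occur.

We do not know whether condition (a) can be removed when the susceptibility varies.
Recovery rates depending on the number of infections, and long latent or immune periods, are not covered by our stability theorem and remain to be studied.

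\end{document}
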